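# Wavefront Rotation: Lower Error for Two-Sided Adaptive Rounding in Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided adaptive rounding is usually preceded by random rotations of the rows and of the columns. Its error on a uniform grid then exceeds the determinant bound by a product of two gaps, one for each Kronecker factor of the Hessian. We ask how much of this excess a joint rotation of all weights can remove without knowing the Hessian's eigenvectors. We present wavefront rotation, which removes at least the larger gap. It adds less than one Givens rotation per weight and keeps the cubic work and linear depth of GPTQ-2D. Its error is the value of a variational problem over growing Young diagrams. We prove that this value is asymptotically optimal for all spectra as the aspect ratio grows, and for Marchenko–Pastur spectra at every aspect ratio. For every shape, the determinant bound is attainable if and only if one factor has a flat limiting spectrum.

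## 1 Introduction

Adaptive rounding replaces the weights $X\in\mathbb R^{m\times n}$ of a linear layer by a quantized matrix $\hat X$. Two-sided methods measure the error by

$$\operatorname{tr}\big(G(\hat X-X)H(\hat X-X)^\top\big),\tag{1}$$

with positive definite factors $G$ and $H$. GPTQ-2D (Chen, Hoefler and Alistarh, 2026) computes this rounding with cubic work in $m+n-1$ stages.

On a uniform grid, the error is proportional to the arithmetic mean of the Cholesky pivots of $G\otimes H$. No rotation changes their geometric mean $\Gamma$, which we call the determinant bound. Random rotations of the rows and columns give the arithmetic mean $\rho_G\rho_H\Gamma$, with one gap $\rho\ge1$ per factor. Rotations tailored to $G$ and $H$ reach $\Gamma$. However, they have $\Theta(m^2+n^2)$ parameters, which would have to be stored with the layer.

In GPTQ-2D, the entries of an anti-diagonal exchange no feedback. That work uses this fact for parallelism. It also means that such entries can be rotated among themselves without disturbing the sweep. This raises a question. *How low can the error go if all $mn$ weights may be rotated jointly, but the rotation may not depend on the eigenvectors of $G$ and $H$?*

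We define a value $V\le\min(\rho_G,\rho_H)\Gamma$ from the two spectra and attain it with cubic work (Theorem 1). We then prove three lower bounds against all rotations of $\mathbb R^{mn}$ (Theorem 2).

- If neither spectrum is flat, the error stays bounded away from $\Gamma$.
- For Marchenko–Pastur spectra, the optimum is $V=\min(\rho_G,\rho_H)\Gamma$. Exactly one gap can be removed.
- For arbitrary spectra and $m\le n$, the optimum is $V$ up to $O\big(\frac mn\log\frac{2n}m\big)$.

For square layers, the bounds persist when the rotation is adapted to the Hessian using $o(1)$ bits per weight. We do not determine the exact optimum for general spectra at a bounded aspect ratio.

## 2 Related Work

**Two-sided rounding.** GPTQ (Frantar et al., 2023) is Babai's nearest plane algorithm (Babai, 1986; Chen et al., 2026; Birnick, 2026). YAQA (Tseng et al., 2026) applies it to Eq. (1). GPTQ-2D and FastKron (Birnick and Saab, 2026a) compute the same rounding with cubic work. We reuse the dependency order and the feedback buffer of GPTQ-2D.

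**Rotations and scales.** Random rotations before rounding go back to QuIP (Chee et al., 2023). Ordentlich and Polyanskiy (2026) asked how far they leave GPTQ from the determinant bound. Li (2026) determined this gap for Haar rotations of the input side and showed that it is unbounded. Keung et al. (2026) reach the bound with a Hessian-dependent rotation from the geometric mean decomposition (Jiang et al., 2005). WaterSIC (Lifar et al., 2026) and WaterKron (Birnick and Saab, 2026b) reach it with unequal grid steps and entropy coding. We keep one grid for all coordinates and optimize over all rotations.

**Diagonal layering.** Staggering data streams so that each one meets every pivot is the idea of D-BLAST (Foschini, 1996). Khina et al. (2015) equalize the pivots of finitely many known channel matrices by rotating many channel uses jointly. Both correspond to a Kronecker product with one identity factor, and our construction borrows their ideas. With two nontrivial factors, the staggering is constrained in both directions. This causes the variational problem and the obstruction studied here.

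## 3 Preliminaries

This section defines the distortion (Section 3.1), states the problem (Section 3.2), and lists three known results (Section 3.3).

### 3.1 Rounding and Pivots

The $k$-th pivot of a positive definite $K\in\mathbb R^{N\times N}$ is

$$\pi_k(K)=\frac{\det K_{1:k,\,1:k}}{\det K_{1:k-1,\,1:k-1}}=\min\{v^\top Kv: v_k=1,\ v_{k+1:N}=0\}.\tag{2}$$

Pivots are thus monotone in $K$ and lie between its extreme eigenvalues. The minimizers are the columns of the feedback matrix $F$. It is the unique unit upper triangular matrix for which $F^\top KF$ is diagonal, and that diagonal holds the pivots.

We round from the last coordinate to the first, as YAQA does. Start with $y=x$. For $k=N,\dots,1$, set $z_k=\lfloor y_k\rceil$, $e_k=z_k-y_k$ and $y\leftarrow y+F_{:,k}e_k$. Then $z-x=Fe$, and the objective is $\sum_k\pi_ke_k^2$. We define the *distortion*

$$D(K)=\frac1N\sum_k\pi_k(K).$$

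The objective is at most $ND(K)/4$. Its mean is $ND(K)/12$ when $x$ is uniform modulo $\mathbb Z^N$.

### 3.2 Oblivious Rotations

We vectorize by rows, so Eq. (1) has the Hessian $K=G\otimes H$ with $N=mn$. Given $Q\in O(N)$, we round $Q^\top\operatorname{vec}(X)$ under $Q^\top KQ$ and decode $\operatorname{vec}(\hat X)=Qz$.

Throughout, $m,n\to\infty$, and $m\le n$ without loss of generality. The eigenvalues of $G$ and $H$ lie in a fixed interval $[1,\kappa]$. Their empirical distributions converge to $\mu$ and $\nu$. A spectrum is *flat* if its limit is a point mass. Give $G$ and $H$ independent Haar eigenvectors, and let

$$\mathrm{OPT}=\min_{Q\in O(N)}\mathbb E\,D\big(Q^\top(G\otimes H)Q\big).$$

A random rotation is *oblivious* if its law does not depend on the eigenvectors. It may depend on the spectra. By averaging, every oblivious rotation has expected distortion at least $\mathrm{OPT}$ for some eigenvectors. Conversely, let $Q$ be a minimizer and let $U,U'$ be independent Haar rotations. Then $(U\otimes U')Q$ attains $\mathrm{OPT}$ for all eigenvectors.

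### 3.3 Known Results

The *profile* $g$ of $\mu$ is defined by

$$\int\frac{\lambda}{(1-x)g(x)+x\lambda}\,d\mu(\lambda)=1,\qquad 0\le x<1.\tag{3}$$

Let $h$ be the profile of $\nu$.

**Fact 1** (Li, 2026, Theorem 1 and Proposition 1; the formula goes back to Newman, 1986). *The profile extends to a continuous nonincreasing function $[0,1]\to[1,\kappa]$. If $G$ has Haar eigenvectors, then $\max_{i\ge\delta m}|\pi_i(G)-g(i/m)|\to0$ in probability for every $\delta>0$.*

The pivots of $G\otimes H$ are $\pi_i(G)\pi_j(H)$. So the rotation $U\otimes U'$ alone has limiting distortion $\rho_G\rho_H\Gamma$, where

$$\Gamma=e^{\int\log g+\int\log h},\qquad \rho_G=\frac{\int g}{e^{\int\log g}},\qquad \rho_H=\frac{\int h}{e^{\int\log h}}.$$

**Fact 2** (Jiang et al., 2005). *For every positive diagonal $\Delta\in\mathbb R^{M\times M}$, there is a product $W$ of a permutation and at most $M-1$ Givens rotations such that all pivots of $W^\top\Delta W$ equal $(\det\Delta)^{1/M}$.*

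**Fact 3** (Meckes, 2019, Chapter 5). *If $Y$ is $L$-Lipschitz in the Frobenius norm on $SO(n)$ or $U(n)$, then $\log\mathbb E\,e^{s(Y-\mathbb EY)}\le Cs^2L^2/n$ under Haar measure, for all real $s$ and an absolute constant $C$.*

Haar eigenvectors from $O(n)$ and from $SO(n)$ give $H$ the same law.

## 4 Theoretical Results

Section 4.1 adds rotations to the sweep. Section 4.2 decides which entries to rotate together. Sections 4.3 and 4.4 give the upper and lower bounds, and Section 4.5 evaluates them.

### 4.1 Rotating an Antichain

Order the entries by $(i,j)\preceq(i',j')$ if $i\le i'$ and $j\le j'$. An *antichain* is a set of pairwise incomparable entries. A *down-set* contains all predecessors of its elements.

Partition the entries into antichains $A_1,A_2,\dots$, called groups, so that every $A_1\cup\dots\cup A_p$ is a down-set. Give each group an orthogonal matrix $W_A$. The *wavefront rotation* $Q_0$ splits a vector into consecutive blocks $z_{A_1},z_{A_2},\dots$ and places $W_Az_A$ on the entries of $A$. Define

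$$\Delta_A=\operatorname{diag}\big(\pi_i(G)\pi_j(H)\big)_{(i,j)\in A},\qquad K_A=W_A^\top\Delta_AW_A.$$

> **Algorithm 1: Rounding with a wavefront rotation**
>
> **Input:** matrix $X$, feedback matrices $F_G$ and $F_H$, groups with their $W_A$ and $K_A$
>
> **Output:** integer vector $z$
>
> Set $C\leftarrow0\in\mathbb R^{m\times n}$. For each group $A$, from last to first:
> 1. $Y_{ij}\leftarrow X_{ij}+\sum_{j'}C_{ij'}(F_H)_{jj'}$ for all $(i,j)\in A$.
> 2. Round $W_A^\top Y_A$ under $K_A$ as in Section 3.1, giving $z_A$.
> 3. $E_A\leftarrow W_Az_A-Y_A$.
> 4. $C_{:,j}\leftarrow C_{:,j}+(F_G)_{:,i}E_{ij}$ for all $(i,j)\in A$.

**Lemma 1.** *The pivots of $Q_0^\top KQ_0$ are those of the matrices $K_A$. Algorithm 1 computes the rounding of $Q_0^\top\operatorname{vec}(X)$ under $Q_0^\top KQ_0$.*

*Proof.* The feedback matrix of $K$ is $F=F_G\otimes F_H$. Its entry at $((i,j),(i',j'))$ vanishes unless $(i,j)\preceq(i',j')$. So $\tilde F=Q_0^\top FQ_0$ is block upper triangular with identity diagonal blocks, and

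$$\tilde F^\top(Q_0^\top KQ_0)\tilde F=\bigoplus_AK_A.$$

Let $F_A$ be the feedback matrix of $K_A$. By uniqueness, that of $Q_0^\top KQ_0$ is $\tilde F\bigoplus_AF_A$. This gives the pivots.

Let $E$ equal $W_BF_Be_B$ on every finished group $B$, and zero elsewhere. When the vectorized sweep reaches $A$, its corrected coordinates there are $W_A^\top(X+F_GEF_H^\top)_A$. Step 3 computes this $E$, because $F_Be_B=z_B-W_B^\top Y_B$. Step 4 maintains $C=F_GE$. Hence Step 2 rounds the same vector as the vectorized sweep. ∎

### 4.2 Fronts

By Lemma 1 and Fact 2, a rotation can replace the pivots on a group by their geometric mean. We now optimize the groups in the continuum.

A *front* is an increasing family of down-sets $S_t\subseteq[0,1]^2$, $0\le t\le1$, where $S_t$ has area $t$. Let $\ell(x,y)=\log g(x)+\log h(y)$, and define

$$\Phi_S(t)=\int_{S_t}\ell,\qquad V=\inf_S\int_0^1e^{\Phi_S'(t)}\,dt.\tag{4}$$

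The integrand is the geometric mean of the pivots that the front covers at time $t$. The strips $S_t=[0,t]\times[0,1]$ give $\rho_G\Gamma$, and the transposed strips give $\rho_H\Gamma$. With Jensen's inequality,

$$\Gamma\le V\le\min(\rho_G,\rho_H)\,\Gamma.\tag{5}$$

For a Lipschitz function $\Phi$ on $[0,1]$, let $\hat\Phi$ be its least concave majorant and let $J(\Phi)=\int_0^1e^{\hat\Phi'}$.

**Lemma 2.** *Let $f$ and $\Phi$ be Lipschitz with $f(0)=\Phi(0)=0$, $\Phi'\le B$ and $f\ge\Phi-\delta$. Then $\int_0^1e^{f'}\ge J(\Phi)-e^B\delta$.*

*Proof.* The function $w=e^{\hat\Phi'}$ is nonincreasing and at most $e^B$. Convexity gives $e^{f'}\ge w+w\,(f-\hat\Phi)'$. We have $\hat\Phi=\Phi$ at both endpoints and on the support of $dw$. Integration by parts gives

$$\int w\,(f-\hat\Phi)'=w(1)(f-\Phi)(1)+\int(f-\Phi)\,(-dw)\ge-\delta\,w(0).\qquad∎$$

Divide the unit square into $d\times d$ cells, and let $\ell_c$ be the mean of $\ell$ on cell $c$. A *schedule* fills the cells in at most $d^2$ phases. A phase works on one cell, or on two incomparable cells $c,c'$ at rates $\alpha$ and $1-\alpha$. All predecessors of these cells must already be full. A phase that covers area $a$ costs $a\exp(\alpha\ell_c+(1-\alpha)\ell_{c'})$, with $\alpha=1$ for a single cell.

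**Lemma 3.** *For every front $S$ and every $d$, some schedule costs at most $J(\Phi_S)+O_\kappa(1/d)$. Moreover, $V=\inf_SJ(\Phi_S)$.*

*Proof.* Sort the cells by the time at which their centers enter $S_t$, breaking ties consistently with $\preceq$. A down-set cuts at most one cell on each diagonal. So every prefix of the sorted list differs from some $S_t$ in area at most $4/d$.

Let $\Psi$ start at zero and have the slopes $\ell_c$, in sorted order, on intervals of length $d^{-2}$. Then $|\Psi-\Phi_S|=O_\kappa(1/d)$ uniformly. Lemma 2 with $f=\hat\Phi_S$ gives $J(\Psi)\le J(\Phi_S)+O_\kappa(1/d)$. We build a schedule of cost $J(\Psi)$.

Each maximal linear piece of $\hat\Psi$ covers a run of consecutive cells. Treat the runs in order. Let $\sigma$ be the slope on the current run, and call $\ell_c-\sigma$ the excess of $c$. The total excess of the run is zero, and that of every prefix is at most zero.

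Call a cell of the run high if its excess is positive, and low otherwise. Let $c$ and $c'$ be the first unfinished high and low cells. If $\ell_{c'}=\sigma$, fill $c'$ alone. Otherwise fill both, at rates with $\alpha\ell_c+(1-\alpha)\ell_{c'}=\sigma$, until one is full. The filled excess stays zero. So the required cells exist until the run is finished, and every phase has exponent $\sigma$.

It remains to check the precedence constraints. Since $\ell$ is nonincreasing, the predecessors of $c$ in the run are high. They are therefore full.

Next, suppose that $c$ came before $c'$ in the list. The prefix of the run ending at $c$ would contain strictly more positive excess than has been filled. All its low cells would be full. Its excess would thus be positive, a contradiction. So $c$, if it exists, comes after $c'$. Hence all predecessors of $c'$ are full, and the two cells are incomparable. This proves the first claim.

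Filling each cell along its anti-diagonals turns a schedule into a front. Since $\ell$ is uniformly continuous, the integral in Eq. (4) for this front differs from the schedule's cost by $o(1)$ as $d\to\infty$. Thus $V\le\inf_SJ(\Phi_S)$. Lemma 2 with $f=\Phi_S$ gives the converse. ∎

### 4.3 Upper Bound

**Theorem 1.** *For every $\varepsilon>0$ and all large $m,n$, there is a wavefront rotation $Q_0$, depending only on $\mu,\nu,\varepsilon,m,n$, with the following properties.*

1. *For all eigenvectors of $G$ and $H$, the rotation $(U\otimes U')Q_0$ has expected distortion at most $V+\varepsilon$.*
2. *$Q_0$ is a product of a permutation and fewer than $mn$ Givens rotations.*
3. *Algorithm 1 takes $O(mn(m+n))$ work and $O(m+n)$ stages, with constants depending on $\mu,\nu,\varepsilon$.*

*Proof.* Absorb $U$ and $U'$ into $X$, $G$ and $H$, so that the eigenvectors are Haar. Fix a small $\eta>0$. By Lemma 3, there is a schedule of cost at most $V+\eta$ on whose cells $\ell$ varies by at most $\eta$. Fix a large integer $M$.

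Assign entry $(i,j)$ to the cell containing $(i/m,j/n)$. List the entries of each cell by increasing $i+j$. Split this list among the cell's phases in proportion to the areas they fill.

In a one-cell phase, every entry is its own group. In a two-cell phase, repeatedly take the next $a=\lfloor\alpha M\rfloor$ entries of $c$ and the next $M-a$ entries of $c'$. If each of the two segments lies on a single anti-diagonal, their union is an antichain. Make it a group, and let $W_A$ be the matrix of Fact 2 for $\operatorname{diag}(e^{\ell_c}I_a,\,e^{\ell_{c'}}I_{M-a})$. Otherwise make the entries singletons. Do the same with the entries left at the end of the phase. Every prefix of groups is a down-set, and the second claim holds.

The cells have at most $d(m+n)$ anti-diagonals in total. So the singletons of the two-cell phases form a fraction $O(1/M)+o(1)$ of all entries. The groups that meet the first $\delta m$ rows or the first $\delta n$ columns contain a fraction at most $2\delta M$. The pivots of all these exceptional groups are at most $\kappa^2$.

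By Fact 1, with probability tending to one, every other entry of every cell $c$ has $\pi_i(G)\pi_j(H)\le e^{\ell_c+2\eta}$. By Lemma 1 and monotonicity, the pivots of the remaining groups of size $M$ are then at most

$$\exp\Big(\tfrac aM\ell_c+\big(1-\tfrac aM\big)\ell_{c'}+2\eta\Big).$$

Let $m,n\to\infty$, then $\delta\to0$, then $M\to\infty$. The limiting expected distortion is at most $e^{2\eta}(V+\eta)$. This proves the first claim.

Each entry costs $O(m+n)$ work in Steps 1 and 4, and $O(M^2)$ in Steps 2 and 3. Cut the sequence of groups whenever a phase ends or a cell's list enters a new anti-diagonal. This gives at most $d^2+d(m+n)$ pieces. Each piece lies in one antichain, so its groups exchange no feedback. They can be rounded in parallel in $M$ stages. ∎

### 4.4 Lower Bounds

**Theorem 2.** *The following bounds hold.*

*(a) Let $\sigma^2$ be the smaller of the variances of $\log\lambda$ under $\mu$ and $\nu$, and let $\beta=\sigma^2/(2+2\log\kappa)$. If $\beta>0$, then*

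$$\mathrm{OPT}\ge\frac{\sinh\beta}{\beta}\,\Gamma-o(1).$$

*(b) If $\mu$ and $\nu$ are rescaled Marchenko–Pastur laws with ratios $\gamma_G,\gamma_H\in(0,1)$, then*

$$\mathrm{OPT}\to V=\min(\rho_G,\rho_H)\,\Gamma.$$

*(c) For all $\mu$ and $\nu$,*

$$\mathrm{OPT}\ge V-C_\kappa\,\frac mn\log\frac{2n}m-o(1).$$

*In particular, $\mathrm{OPT}\to V$ if $m/n\to0$.*

*(d) Fix any family of $e^{o(m^2)}$ rotations and any $\varepsilon>0$. With probability tending to one over the eigenvectors, every rotation in the family has distortion at least $\mathrm{OPT}-\varepsilon$.*

We prove (a) and (d) here. Appendix A proves (b), and Appendix B proves (c).

Write $\tau$ for the normalized trace in any dimension, and let $\|Z\|_2^2=\tau(Z^*Z)$. For an orthogonal projector $\Pi$ on $\mathbb R^m\otimes\mathbb R^n$, define

$$f_\Pi(K)=\tau\log\big(I+\Pi(K-I)\Pi\big).$$

This is $1/N$ times the log-determinant of $K$ restricted to the range of $\Pi$. The normalized partial traces of $\Pi$ are $\Pi_1=\frac1n\operatorname{tr}_2\Pi\in\mathbb R^{m\times m}$ and $\Pi_2=\frac1m\operatorname{tr}_1\Pi\in\mathbb R^{n\times n}$. Both have eigenvalues in $[0,1]$ and normalized trace $t=\tau\Pi$.

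Fix $Q$, and let $\Pi^{(k)}$ project onto its first $k$ columns. Then $Nf_{\Pi^{(k)}}(K)$ is the sum of the first $k$ log-pivots of $Q^\top KQ$. Let $f$ be piecewise linear with $f(k/N)=\mathbb Ef_{\Pi^{(k)}}(K)$. Jensen's inequality gives

$$\mathbb E\,D(Q^\top KQ)\ge\int_0^1e^{f'}.\tag{6}$$

By Lemma 2, it suffices to bound $f$ from below. All error terms below are uniform in $\Pi$ and $Q$.

*Proof of (a).* Let $A=\log K$. Its spectrum lies in $[0,L]$ with $L=2\log\kappa$. Let $u(s)=f_\Pi(e^{sA})$, let $P$ project onto $e^{sA/2}\operatorname{range}\Pi$, and let $B=(I-P)AP$. Then $dP/ds=(B+B^\top)/2$, and

$$u'=\tau(PA),\qquad u''=\|B\|_2^2,\qquad u'''=\tau(B^\top AB)-\tau(BAB^\top)\ge-Lu''.\tag{7}$$

So $u''(s)\ge e^{-Ls}u''(0)$. Since $\int_0^1(1-s)e^{-Ls}ds\ge1/(L+2)$, we get

$$u(1)\ge u'(0)+\frac{u''(0)}{L+2}.$$

By invariance, $\mathbb Eu'(0)=t\log\Gamma+o(1)$.

Let $A_1$ and $A_2$ be the traceless parts of $\log G$ and $\log H$. In $u''(0)$ we may replace $A$ by $A_1\otimes I+I\otimes A_2$. The cross terms have mean zero. Orthogonal invariance gives

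$$\mathbb E\,(A_1)_{ab}(A_1)_{cd}=\frac{m\,\tau A_1^2}{(m-1)(m+2)}\Big(\delta_{ad}\delta_{bc}+\delta_{ac}\delta_{bd}-\frac2m\delta_{ab}\delta_{cd}\Big).$$

Partial transposition preserves $\|\cdot\|_2$. So $\mathbb E(A_1\otimes I)\Pi(A_1\otimes I)=(\tau A_1^2)\,I\otimes\Pi_2+O(1/m)$ in this norm. The same holds on the other side. Therefore

$$\mathbb Eu''(0)\ge\sigma^2\big(2t-\tau\Pi_1^2-\tau\Pi_2^2\big)-o(1).$$

The matrices $(\Pi_1-tI)\otimes I$ and $I\otimes(\Pi_2-tI)$ are the projections of $\Pi-tI$ onto two orthogonal spaces of matrices. Bessel's inequality gives $\tau\Pi_1^2+\tau\Pi_2^2\le t+t^2$. Hence

$$f(t)\ge t\log\Gamma+\beta t(1-t)-o(1).$$

The right side is concave. Eq. (6) and Lemma 2 give the bound $\Gamma\int_0^1e^{\beta(1-2t)}dt=\Gamma\sinh(\beta)/\beta$. ∎

*Proof of (d).* By Eq. (2), the differential of $D$ is $\tau(F^\top dK\,F)$. On the convex set $I\preceq K\preceq\kappa^2I$, we have $F^\top F\preceq F^\top KF\preceq\kappa^2I$. So $D$ is $\kappa^2$-Lipschitz in $\|\cdot\|_2$ there.

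For fixed $Q$, the distortion is thus $O_\kappa(m^{-1/2})$-Lipschitz in the eigenvectors of $G$, and $O_\kappa(n^{-1/2})$-Lipschitz in those of $H$. By Fact 3, it falls $\varepsilon$ below its mean with probability at most $e^{-c_\kappa\varepsilon^2m^2}$. A union bound finishes the proof. ∎

### 4.5 Examples

Table 1 compares the rotations. At high rate, a factor $\rho$ in distortion corresponds to $\frac12\log_2\rho$ bits per weight.

*Table 1: Limiting distortion on a uniform grid. All three roundings take cubic work.*

| Rotation | Distortion | Oblivious |
|---|---|---|
| Haar on each side | $\rho_G\rho_H\Gamma$ | yes |
| Haar on each side, then wavefront | $V\le\min(\rho_G,\rho_H)\Gamma$ | yes |
| Geometric mean decomposition of each factor | $\Gamma$ | no |

**A flat factor.** By Eq. (5), Theorem 1 and Theorem 2(a), $\mathrm{OPT}\to\Gamma$ if and only if one spectrum is flat. One-sided GPTQ is the case $G=I$. The obstruction is therefore specific to two-sided rounding.

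**Sample covariances.** A Marchenko–Pastur law with ratio $\gamma$ has a profile proportional to $1-\gamma x$, by Bartlett's decomposition. As $\gamma\to1$, its gap tends to $e/2$. With two such factors, wavefront rotation lowers the excess from $0.44$ to $0.22$ bits per weight, and this is optimal.

**Outliers.** General fronts can be much better than strips. Let $\mu=\nu$ put mass $q$ at $\kappa=q^{-5/2}$ and the rest at $1$, and let $q\to0$. Then $\Gamma=\kappa^{2q}\to1$. Eq. (3) gives $\kappa(q-x)\le g(x)\le1+q\kappa$, and $g(x)\le x/(x-q)$ for $x>q$. So $\rho_G=\rho_H=\Theta(q^{-1/2})$.

Set $x_0=q\log\kappa=\int\log g$. Fill the band $x\le x_0$ column by column, and then the rest row by row. This front gives

$$V\le e\,x_0\int_0^1h+\kappa^q\,\frac{x_0}{x_0-q}\longrightarrow1.$$

Both gaps diverge, but $V/\Gamma\to1$.

## 5 Conclusion

The independence that makes GPTQ-2D parallel can also lower its error. Rotating antichains removes at least the larger of the two gaps, and no oblivious rotation removes both entirely. The value $V$ is optimal for very unbalanced layers and for Marchenko–Pastur spectra. Its optimality for square layers with general spectra remains open.

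The results are asymptotic and assume no clipping. A wavefront rotation cannot be folded into the activations, so decoding costs a constant number of extra operations per weight. We have not tested the method on language models.

## Appendix A. Proof of Theorem 2(b)

Let $\gamma=\min(\gamma_G,\gamma_H)$. For $x\in[0,1]$ and $\alpha>1$, define

$$\chi_\alpha(x)=\log\Big(1-\frac x\alpha\Big)-x\log\Big(1-\frac1\alpha\Big)\ge0,\qquad \varphi(x)=\int_{1/\gamma}^\infty\chi_\alpha(x)\,d\alpha.$$

Then $\varphi(0)=\varphi(1)=0$ and $\varphi''(x)=-1/(1/\gamma-x)$. So $e^{\varphi'}$ is proportional to $1-\gamma x$ and has geometric mean one. Hence $\int e^{\varphi'}$ is the gap of the factor with ratio $\gamma$.

Let $f^\circ_\Pi(K)=f_\Pi(K)-t\,\tau\log K$, which is invariant under scaling $K$. We show that

$$\mathbb Ef^\circ_\Pi(G\otimes H)\ge\varphi(t)-o(1).\tag{8}$$

Since $\varphi$ is concave, Eq. (6) and Lemma 2 then give $\mathrm{OPT}\ge\Gamma\int e^{\varphi'}-o(1)$. Theorem 1 and Eq. (5) give the matching upper bound.

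**An entropy inequality.** Let $\eta(u)=-u\log u$ and $Z=\gamma^{-1}I-\Pi$. The von Neumann entropy of a bipartite state is at most the sum of the entropies of its marginals (Araki and Lieb, 1970). For the state $Z/\operatorname{tr}Z$, this reads

$$\tau\eta(\gamma^{-1}I-\Pi_1)+\tau\eta(\gamma^{-1}I-\Pi_2)\ge\tau\eta(Z)+\eta(\gamma^{-1}-t).$$

The function $\varphi(x)-\eta(\gamma^{-1}-x)$ is affine, and $\varphi(\Pi)=0$. So every projector satisfies

$$\tau\varphi(\Pi_1)+\tau\varphi(\Pi_2)\ge\varphi(t).\tag{9}$$

**Reduction to Wishart matrices.** For commuting $K$ and $K'$, differentiation as in Eq. (7) gives $|f_\Pi(K)-f_\Pi(K')|\le\tau|\log K-\log K'|$.

Let $W_a$ be a standard $m\times m$ Wishart matrix with $a$ degrees of freedom, and let $a_0=\lceil m/\gamma_G\rceil$. Couple $W=W_{a_0}/a_0$ with $G$ so that they share their ordered eigenvectors. After rescaling $G$, the Marchenko–Pastur theorem gives $\mathbb E\tau|\log G-\log W|\to0$. Uniform integrability holds because $\mathbb E\tau(W+W^{-1})$ is bounded. So we may take $G=W_{a_0}$, and likewise for $H$.

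**Factorization.** Removing the last sample $x_a$ gives

$$W_{a-1}=W_a^{1/2}(I-u_au_a^\top)W_a^{1/2},\qquad u_a=W_a^{-1/2}x_a.$$

The vector $u_a$ is independent of $W_a$ and rotation invariant, with $\|u_a\|^2\sim\mathrm{Beta}(\frac m2,\frac{a-m}2)$.

Fix a large integer $T$. Then $G$ has the law of $R^\top R$, where $R$ is a product of independent symmetric factors. They are $W_{Tm}^{1/2}$ and $(I-u_au_a^\top)^{1/2}$ for $a_0<a\le Tm$. Each factor is invariant in law under orthogonal conjugation.

The law of $R^\top R$ does not depend on the order of the factors. Indeed, for adjacent factors $A$ and $B$, the matrices $AB^2A$ and $BA^2B$ are both invariant and have the same spectrum. So they have the same law. The orthogonal polar part of $AB$ or $BA$ is absorbed by the invariance of the factors on its left. Factor $H=R'^\top R'$ in the same way.

**One step.** Build $R$ and $R'$ by multiplying factors from the left. Let $P$ project onto the current space $(R\otimes R')\operatorname{range}\Pi$. A new factor $A^{1/2}$ of $R$ raises $f^\circ_\Pi$ by $f_P^\circ(A\otimes I)$. This has nonnegative conditional mean. The reason is that $f_P(K)\ge\tau(P\log K)$ by Eq. (7), and that $\mathbb E\log A$ is scalar.

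For $A=I-uu^\top$, the increase is

$$\frac1m\Big[\tau\log\big(I_n-(u^\top\otimes I)P(u\otimes I)\big)-t\log(1-\|u\|^2)\Big].$$

The direction $v=u/\|u\|$ is uniform, so $\operatorname{Var}(v^\top Bv)\le2\|B\|_F^2/m^2$ for every matrix $B$. Summing over the blocks of $P$ gives

$$\mathbb E\big\|(v^\top\otimes I)P(v\otimes I)-P_2\big\|_2^2\le2/m.$$

Also $\|u_a\|^2-m/a\to0$ in probability, and $\log(1-\|u_a\|^2)$ is bounded in $L^2$. So the conditional mean increase is $\frac1m\big(\tau\chi_{a/m}(P_2)+o(1)\big)$, uniformly in $a$ and $P$. The factor of $R'$ with index $b$ likewise gives $\frac1n\big(\tau\chi_{b/n}(P_1)+o(1)\big)$. These errors sum to $o(1)$.

**A random order.** Apply the two Wishart factors first. Apply all other factors, of both sides, at independent uniform times in $[0,1]$. At time $s$, each unused factor arrives at rate $1/(1-s)$. By the law of large numbers and equicontinuity,

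$$\frac1{m(1-s)}\sum_{a\text{ unused}}\chi_{a/m}(x)\longrightarrow\int_{1/\gamma_G}^T\chi_\alpha(x)\,d\alpha\ \ge\ \varphi(x)-O(1/T).$$

Here the expected supremum of the error over $x$ tends to zero for each $s<1$, and is bounded uniformly in $s$. The same holds for the other side. Let $P(s)$ be the projector at time $s$. Integrating the rates gives

$$\mathbb Ef^\circ_\Pi(G\otimes H)\ge\int_0^1\mathbb E\big[\tau\varphi(P(s)_1)+\tau\varphi(P(s)_2)\big]\,ds-O(1/T)-o(1).$$

By Eq. (9), the integrand is at least $\varphi(t)$. Letting $T\to\infty$ proves Eq. (8). ∎

## Appendix B. Proof of Theorem 2(c)

We first pass to complex eigenvectors. We then associate a chain of Young diagrams with the rotation $Q$.

**Lemma 4.** *Replacing the Haar orthogonal eigenvectors of $G$ and $H$ by Haar unitary ones changes $\mathbb Ef_\Pi(G\otimes H)$ by $o(1)$, uniformly in $\Pi$.*

*Proof.* Approximate $\log$ uniformly on $[1,\kappa^2]$ by a polynomial. It then suffices to compare the expected normalized traces of a fixed word in $\Pi$, $G\otimes I$ and $I\otimes H$. Let $p$ be its length.

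Let $S$ be a GOE or GUE matrix with off-diagonal variance $1/m$, coupled to have the same ordered eigenvectors as $G$. Polynomials are dense in $L^p$ of the semicircle law. So by Wigner's theorem, some polynomial $q$ makes $\limsup\mathbb E\tau|G-q(S)|^p$ arbitrarily small for both ensembles. Treat $H$ in the same way, with an independent matrix $S'$. By Hölder's inequality, it suffices to compare words in $\Pi$, $S\otimes I$ and $I\otimes S'$.

Wick's formula writes such an expectation as a sum over pairings. In each term, every pair is replaced by its own independent copy of $S$ or $S'$. Switch these copies from GOE to GUE one at a time, conditioning on the others.

For fixed $Z$, the two values of $\mathbb E(S\otimes I)Z(S\otimes I)$ differ by $1/m$ times a partial transpose of $Z$. This difference has norm $\|Z\|_2/m$. All Gaussian matrices involved have bounded normalized moments. So each switch changes the term by $O(1/m)$, or by $O(1/n)$ for $S'$. ∎

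Let $\lambda$ range over the Young diagrams in the $m\times n$ box, that is, over the down-sets of entries. There are $B=\binom{m+n}m$ of them. Let $\lambda_i$ and $\lambda'_j$ be the row and column lengths.

Skew Howe duality (Howe, 1995) is the orthogonal decomposition

$$\textstyle\bigwedge^k(\mathbb C^m\otimes\mathbb C^n)=\bigoplus_{|\lambda|=k}\mathcal S_\lambda\otimes\mathcal S_{\lambda'}.$$

Here $\mathcal S_\lambda$ and $\mathcal S_{\lambda'}$ carry the irreducible polynomial representations $R_\lambda$ of $GL_m$ and $R_{\lambda'}$ of $GL_n$. Weyl's dimension formula gives

$$\dim\mathcal S_\lambda\le\prod_{i<j\le m}\Big(1+\frac n{j-i}\Big)\le B^m.$$

Let $w_k$ be the wedge product of the first $k$ columns of $Q$. It is a unit vector. Let $w_{k,\lambda}$ be its component in the summand $\lambda$. Then $p_k(\lambda)=\|w_{k,\lambda}\|^2$ is a probability distribution.

**Lemma 5.** *There is a chain $\lambda^0\subset\lambda^1\subset\dots\subset\lambda^N$ with $p_k(\lambda^k)\ge1/(2NB)$ for all $k$.*

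*Proof.* Let $\iota$ be contraction with the $k$-th column of $Q$. It has norm one, and $\iota w_k=\pm w_{k-1}$. By Pieri's rule, it maps the summand $\lambda$ into summands whose diagrams are contained in $\lambda$.

Let $\mathcal U$ be an upward closed family of diagrams, and let $P$ project onto its summands. Then $P\iota=P\iota P$, so $p_{k-1}(\mathcal U)\le p_k(\mathcal U)$. By Strassen's theorem (1965), these inequalities imply that $p_{k-1}$ and $p_k$ have a coupling in which the diagrams are nested.

Join the couplings into a random chain. For each $k\ge1$, its $k$-th diagram violates the claimed bound with probability less than $1/(2N)$. So some chain satisfies all the bounds. ∎

**Lemma 6.** *For Haar unitary eigenvectors and every $\lambda$ with $p_k(\lambda)>0$,*

$$N\,\mathbb Ef_{\Pi^{(k)}}(G\otimes H)\ge\sum_{(i,j)\in\lambda}\mathbb E\log\big(\pi_i(G)\pi_j(H)\big)+\log\frac{p_k(\lambda)}{\dim\mathcal S_\lambda}-C_\kappa m^2.$$

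*Proof.* Let $Y=Nf_{\Pi^{(k)}}(G\otimes H)$. Then

$$e^Y=\big\langle w_k,\textstyle\bigwedge^k(G\otimes H)\,w_k\big\rangle\ge\big\langle w_{k,\lambda},(R_\lambda(G)\otimes R_{\lambda'}(H))\,w_{k,\lambda}\big\rangle.$$

Let $v$ be a unit highest weight vector of $\mathcal S_\lambda$. Write $G=L\operatorname{diag}(\pi(G))L^*$ with $L$ unit lower triangular, and let $\pi^\lambda=\prod_i\pi_i(G)^{\lambda_i}$. Since $R_\lambda(L^*)$ fixes $v$,

$$R_\lambda(G)v=\pi^\lambda R_\lambda(L)v,\qquad\langle v,R_\lambda(G)v\rangle=\pi^\lambda.\tag{10}$$

*The average over $H$.* On $K\succeq I$, the function $Y$ is 1-Lipschitz in the trace norm. So it is $2\kappa^2m\sqrt n$-Lipschitz in the eigenvectors of $H$. Fact 3 gives

$$\mathbb E_HY\ge\log\mathbb E_He^Y-C_\kappa m^2.$$

By Schur's lemma, $\mathbb ER_{\lambda'}(H)=sI$ for a scalar $s$. The analogue of Eq. (10) for $H$ and Jensen's inequality give $\log s\ge\sum_j\lambda_j'\,\mathbb E\log\pi_j(H)$.

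Let $\Sigma$ be the partial trace of $w_{k,\lambda}w_{k,\lambda}^*$ over $\mathcal S_{\lambda'}$. It is positive semidefinite with trace $p_k(\lambda)$. We have shown that

$$\mathbb E_HY\ge\sum_j\lambda'_j\,\mathbb E\log\pi_j(H)+\log\operatorname{tr}\big(\Sigma R_\lambda(G)\big)-C_\kappa m^2.\tag{11}$$

*The average over $G$.* By Schur's lemma, the mean of $\langle v,\Sigma v\rangle$ over the $U(m)$-orbit of $v$ is $p_k(\lambda)/\dim\mathcal S_\lambda$. The law of $G$ is unitarily invariant. So after conjugating $\Sigma$, we may assume that $\langle v,\Sigma v\rangle$ is at least this mean.

Let $\xi=\Sigma v/\langle v,\Sigma v\rangle^{1/2}$. Then $\Sigma\succeq\xi\xi^*$ and $|\langle\xi,v\rangle|^2=\langle v,\Sigma v\rangle$. The Cauchy–Schwarz inequality and Eq. (10) give

$$\operatorname{tr}\big(\Sigma R_\lambda(G)\big)\ge\frac{|\langle\xi,R_\lambda(G)v\rangle|^2}{\langle v,R_\lambda(G)v\rangle}=\pi^\lambda\,|\langle\xi,R_\lambda(L)v\rangle|^2.$$

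Conjugate $G$ by $\operatorname{diag}(z,z^2,\dots,z^m)$ with $|z|=1$. This preserves its law and replaces $L_{ij}$ by $z^{i-j}L_{ij}$. The last inner product becomes a polynomial in $z$ with constant term $\langle\xi,v\rangle$. Jensen's formula therefore gives

$$\mathbb E\log|\langle\xi,R_\lambda(L)v\rangle|^2\ge\log|\langle\xi,v\rangle|^2\ge\log\frac{p_k(\lambda)}{\dim\mathcal S_\lambda}.$$

Substituting into Eq. (11) proves the lemma. ∎

*Proof of Theorem 2(c).* Apply Lemma 6 along the chain of Lemma 5. Since $\log B\le m\log(2en/m)$, the last two terms in Lemma 6 sum to at least $-O_\kappa(m^2\log(2n/m))$.

The first term is $N\,\mathbb Ef_\Pi(G\otimes H)$ for the coordinate projector $\Pi$ onto the entries of $\lambda^k$. So Lemma 4 transfers both sides to orthogonal eigenvectors.

Rescale the chain to the unit square, filling one box at a time. This is a front $S$. Fact 1 gives, uniformly in $t$,

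$$f(t)\ge\Phi_S(t)-O_\kappa\Big(\frac mn\log\frac{2n}m\Big)-o(1).$$

By Eq. (6) and Lemma 2, the expected distortion of $Q$ is at least $J(\Phi_S)$ minus an error of the same order. Lemma 3 gives $J(\Phi_S)\ge V$. ∎
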